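# Approximating the Convex Unordered Set Problem, with Applications to Scheduling on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *convex unordered set problem* asks for integer start times $x_1,\dots,x_n$ of $n$ jobs of equal length on $m$ identical machines that minimize $\sum_j C_j(x_j)$, where each $C_j$ is a nonnegative, integer-valued convex function. With one machine and a prescribed job order, it is the convex ordered set problem of Ahuja and Orlin. With the order free, it is strongly NP-hard. We show that for every fixed $m$ it can be approximated in polynomial time within an absolute constant factor. The factor depends neither on $m$ nor on the cost functions, which may differ arbitrarily from job to job and are accessed only by evaluation. The constant and the degree of the polynomial are both large. We also show that the number of machines must be restricted. If $m$ is part of the input, then for every $\varepsilon>0$ it is NP-hard to approximate the optimum within $2^{\log^{1-\varepsilon}n}$, even for weighted tardiness with release dates.

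## 1. INTRODUCTION

We consider the *convex unordered set problem*:

$$\text{Minimize } \sum_{j=1}^n C_j(x_j) \tag{1a}$$

subject to

$$|\{j: t\le x_j<t+p\}|\le m \quad\text{for every } t, \tag{1b}$$

$$l\le x_j\le u \text{ and } x_j \text{ integer}\quad\text{for every } j. \tag{1c}$$

Here $m$ and $p$ are positive integers, $l$ and $u$ are integers, and the $C_j$ are nonnegative convex functions. Constraint (1b) says that jobs of length $p$ starting at the times $x_j$ fit on $m$ machines. Equivalently, the sorted start times satisfy $x_{(k+m)}\ge x_{(k)}+p$.

If $m=1$ and the order of the jobs is given, a change of variables turns (1b) into a chain of inequalities. Ahuja and Orlin [1998] solve that problem in $O(n\log U)$ time, where $U=\max\{|l|,|u|\}$, and their method works for all convex costs. We ask how much of this generality survives when the order must also be chosen. Equal lengths are a natural setting for the question. With unequal lengths it is NP-complete to decide whether given time windows can be met (Garey and Johnson [1979]), which rules out every approximation factor unless P = NP.

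With equal lengths, time windows can be tested in polynomial time (Simons [1983]). The optimization algorithms of Verma and Dessouky [1998], Baptiste [2000], and Brucker and Kravchenko [2008] require the cost functions of different jobs to be suitably related. Heeger and Molter [2025] prove that minimizing the number of tardy jobs is NP-hard when $m$ is part of the input. For arbitrary convex costs we know of no earlier constant-factor approximation, even with one machine.

Our main result, Theorem 2, gives one for every fixed $m$. Our proof yields the factor 26,000, which we have not tried to reduce. Theorem 3 shows that no constant is achievable when $m$ is part of the input, unless P = NP. Figure 1 compares these results with earlier ones. We do not settle whether (1) has a polynomial-time approximation scheme for fixed $m$.

| Costs | Machines | Studied by | Result |
|---|---|---|---|
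| Convex, order given | 1 | Ahuja and Orlin [1998] | Exact |
| Linear earliness and tardiness, with a dominance condition | 1 | Verma and Dessouky [1998] | Exact |
| Release dates, nondecreasing $C_j$, all $C_i-C_j$ monotone | Fixed | Baptiste [2000] | Exact |
| Release dates, weighted completion time | Input | Brucker and Kravchenko [2008] | Exact |
| Arbitrary nonnegative convex | Fixed | Theorem 2 | Constant factor |
| Release dates, weighted tardiness | Input | Theorem 3 | NP-hard within $2^{\log^{1-\varepsilon}n}$ |

**Figure 1. Polynomial-time results and hardness for jobs of equal length.**

Our algorithm maintains two time windows for each job. The larger windows admit a schedule. The smaller ones overload each time interval by only $O(m)$ jobs. Under this condition, a dynamic program can reoptimize the schedule over an exponentially large neighborhood. We show that a local optimum for the combined price of the two windows is within a constant factor of the global optimum.

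Several ingredients come from earlier work. We describe start times by a counting function, as Dürr and Hurand [2011] do. Buying larger windows to relieve overloaded intervals is the viewpoint of Bansal and Pruhs [2014] for preemptive scheduling. Our dynamic program extends the splitting rule of Baptiste [1999, 2000] to windows that are not known in advance. Local search with a modified objective is studied by Khanna et al. [1998], and large neighborhoods are surveyed by Ahuja et al. [2002].

## 2. APPLICATIONS

### 2.1 Dial-A-Ride Transit

Ahuja and Orlin use their problem to time the stops of a route that has already been selected. Suppose instead that $m$ vehicles serve requests from a hub, and that each request occupies a vehicle for $p$ time units. Every customer has a convex penalty for the departure time. Problem (1) then selects the vehicles, the order of service and the times together.

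### 2.2 Earliness and Tardiness

Convex costs include job-dependent earliness and tardiness weights, powers of the deviation from a due date, and intervals of zero penalty. Release dates and hard deadlines can be imposed by adding a sufficiently large multiple of the distance to the permitted interval. With $m=1$, problem (1) also describes moving points on a line until they are $p$ apart. Honorato-Droguett et al. [2025] study this problem for weighted distances.

## 3. PRELIMINARIES

### Assumptions

We assume that (1) is feasible and that $m\le n$. We denote its optimal value by $z^*$. Convexity enters only through the following assumptions.

**Assumption 1.** Each $C_j$ takes values in $\{0,1,\dots,M\}$, and each sublevel set $\{x: C_j(x)\le b\}$ is an interval.

**Assumption 2.** Values of $C_j$ and the ends of its sublevel sets can be computed in polynomial time.

For a convex function, binary search finds these ends with $O(\log U)$ evaluations.

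### Candidate Times

Consider the thresholds $0,1,2,4,\dots$, up to the first that is at least $M$. Let $T$ consist of all times $e+kp\le u$, where $0\le k<n$ and $e$ is the left end of a sublevel set at one of these thresholds. Then $|T|=O(n^2\log(M+2))$. Let $z_T$ be the optimal value when start times are restricted to $T$.

**Lemma 1.** $z_T\le 2z^*$.

**Proof.** Take an optimal schedule and round the cost of each job up to a threshold. This at most doubles the cost. On each machine, move the jobs in turn as early as their sublevel sets and predecessors allow. All start times then lie in $T$. ■

### Timetables and Budgets

Write $T=\{\tau_1<\dots<\tau_r\}$ and call $1,\dots,r$ *positions*. A *stretch* is a set $J=(s,t]=\{s+1,\dots,t\}$ with $0\le s<t\le r$. Its *ends* are $s$ and $t$. It is *short* if $\tau_t-\tau_{s+1}<p$. For a function $F$ on $\{0,\dots,r\}$, we write $F(J)=F(t)-F(s)$.

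A *timetable* is a nondecreasing integer function $X$ on $\{0,\dots,r\}$ with $X(J)\le m$ for every short stretch $J$. It offers $X(i)-X(i-1)$ *slots* at position $i$. Any assignment of the jobs to distinct slots satisfies (1b). Slots may remain idle.

A *budget* for job $j$ is an integer $b_j\ge\min_i C_j(\tau_i)$. Its *window* is the stretch $\{i:C_j(\tau_i)\le b_j\}$. We fix a cheapest position $a_j$ for each job and call it the job's *center*. It belongs to every window of the job. For a budget vector $b$, let $D_b(J)$ be the number of jobs whose windows lie in $J$. Raising budgets cannot increase $D_b(J)$.

We say that $b$ has *overload at most $K$* in $X$ if

$$D_b(J)\le X(J)+K\quad\text{for every stretch } J. \tag{2}$$

### The Overload Network

Form a network with a node for each job, a node for each position, and a sink. Each job has one unit of supply and has uncapacitated arcs to the positions in its window. Position $i$ has an arc of capacity $X(i)-X(i-1)$ to the sink. It also has an arc of capacity $K$ to $i+1$, where $r+1$ denotes the sink.

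**Lemma 2.** *The network has a feasible flow if and only if (2) holds. The same is true with additional supplies at positions, or additional arcs from positions to the sink, if their totals over $J$ are added to the left and right sides of (2), respectively.*

**Proof.** Any set of positions splits into maximal stretches. A window contained in the set lies in one of them, and the capacity leaving such a stretch $J$ is $X(J)+K$. Apply the max-flow min-cut theorem. ■

In particular, the jobs can be assigned to distinct slots within their windows if and only if $D_b(J)\le X(J)$ for all $J$. We then say that $b$ *fits* $X$.

## 4. PROPERTIES OF SOLUTIONS WITH SMALL OVERLOAD

From now on $K=12m$. A *corridor* is a pair $\lambda\le\mu$ of integer functions on $\{0,\dots,r\}$, each with absolute value at most $100m$ and with at most 100 changes of value. There are $(rm)^{O(1)}$ corridors.

Suppose that $g$ has overload at most $K$ in $X$. A timetable $X'$ *lies in the corridor* if $\lambda\le X'-X\le\mu$. The *corridor subproblem* is to find such a timetable, and a budget vector $b'\ge g$ that fits it, so as to minimize $\sum_j b'_j$. Equivalently, we choose $X'$ and assign the jobs to its slots, charging $\max\{g_j,C_j(\tau_i)\}$ for placing job $j$ at position $i$. In every timetable of the corridor, $g$ has overload at most $K'=212m$.

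### Tight Intervals

Replace each position by $m$ consecutive *points*, so that slots occupy distinct points among $1,\dots,rm$. Call the window of $g_j$, written in points as $[e_j,d_j]$, the *base window* of $j$. Every interval of points contains at most $K'$ more base windows than slots.

Fix the slots of an optimal solution to the subproblem. Among its optimal assignments, take one that minimizes the total distance of the jobs from their base windows. Let $y_j$ be the slot of job $j$. Call $j$ *early* if $y_j<e_j$ and *late* if $y_j>d_j$. Its *extended window* is the smallest interval containing $[e_j,d_j]$ and $y_j$. Every assignment within the extended windows is optimal. By our choice, it also leaves each early or late job $j$ at $y_j$.

An interval is *tight* if it contains as many extended windows as slots. All its slots are then occupied by the jobs with those windows. A job *escapes* an interval if the interval contains its base window but not its extended window. At most $K'$ jobs escape a tight interval.

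**Lemma 3.** *If $j$ is late, some tight interval contains its base window and has last point $y_j-1$. If $j$ is early, some tight interval contains its base window and has first point $y_j+1$.*

**Proof.** Delete $y_j$ from the extended window of $j$. No assignment now exists, so some interval contains more windows than slots. That interval contains the shortened window but not $y_j$, and it was tight before the deletion. ■

### Describing Sets of Jobs

The *base priority* of $j$ is $d_j+j/(n+1)$. Its *priority* is $y_j$ if it is late, and is its base priority otherwise. Priorities are distinct, and the integer part of a priority is the last point of the extended window.

Scan the slots from left to right. Give each slot to the unassigned job of least priority whose extended window has begun, if there is one. This is the earliest-deadline rule, so it assigns every job within its extended window. Give each slot the priority of its job. Idle slots, and two artificial slots at $0$ and $rm+1$, have priority $\infty$.

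Let $\mathcal F$ be the family of all job sets that differ in at most $3K'$ jobs from a set of the form

$$\{j:\sigma<e_j\le\sigma',\ \text{base priority of } j\le\theta\}. \tag{3}$$

This family depends only on $g$ and has $(rn)^{O(m)}$ members.

**Lemma 4.** *Let $\sigma<\sigma'$ be slots whose priorities are both at least those of all slots between them. Then the set $S$ of jobs assigned strictly between them belongs to $\mathcal F$.*

**Proof.** We may assume that some slot lies between them. Let $\theta$ be the greatest priority of such a slot. Each of $\sigma,\sigma'$ is idle, artificial, or held by a job of priority greater than $\theta$. Thus no job of priority at most $\theta$ is waiting at either slot. It follows that $S$ consists of the jobs of priority at most $\theta$ whose extended windows begin in $(\sigma,\sigma']$. Only late and early jobs can distinguish $S$ from (3).

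A late job $j$ does so only if it belongs to (3) and $y_j>\theta$. In this case $\theta$ is finite. Among these jobs, let $k$ have the first slot, and let $[s,y_k-1]$ be its interval from Lemma 3. Note that $s\le e_k\le\sigma'$. The interval $[\min\{s,\sigma+1\},y_k-1]$ is also tight, because each added slot holds a job of $S$, whose extended window lies in $[\sigma+1,y_k-1]$. All the late jobs in question escape this interval. Hence there are at most $K'$ of them.

An early job $j$ distinguishes the two sets only if its priority is at most $\theta$ and $y_j\le\rho<e_j$ for some $\rho\in\{\sigma,\sigma'\}$. Fix $\rho$, and among these jobs let $k$ have the last slot. Then $y_k<\rho$, so the tight interval $[y_k+1,t]$ from Lemma 3 contains $\rho$. Thus $\rho$ holds a job whose extended window ends by $t$ and whose priority exceeds $\theta$. Consequently, all the early jobs in question have $d_j\le t$ and escape this interval. There are at most $K'$ for each choice of $\rho$. ■

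### The Dynamic Program

Label a slot by its point, the points of its $m-1$ predecessors (those that exist), and the running count of slots, starting from $X'(0)$. There are $(rm)^{O(m)}$ labels. A sequence of labels represents a timetable in the corridor exactly when each consecutive pair is *compatible*, meaning that:

- the predecessor lists and the counts agree;
- a real slot is at least $p$ time units after its $m$-th predecessor; and
- the corridor inequalities hold at each boundary of a position that lies between the two points.

For labels $\sigma,\sigma'$ and a set $S\in\mathcal F$, let $V(\sigma,\sigma',S)=0$ if the labels are compatible and $S$ is empty. Otherwise, let it be the minimum of

$$V(\sigma,\rho,S_1)+V(\rho,\sigma',S_2)+(\text{charge for placing } S_0 \text{ at }\rho).$$

The minimum ranges over labels $\rho$ at intermediate points, and over partitions $S=S_0\cup S_1\cup S_2$ with $|S_0|\le1$ and $S_1,S_2\in\mathcal F$. An empty minimum is $\infty$.

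Every finite value represents a compatible sequence of slots with an assignment of $S$. Conversely, split the optimal assignment above recursively at a slot of greatest priority. By Lemma 4, every set encountered lies in $\mathcal F$. We therefore obtain the optimum by taking $S$ to be all jobs and minimizing over the labels of the artificial slots. This proves the following theorem.

**Theorem 1.** *The corridor subproblem can be solved exactly, or found infeasible, in $(rn)^{O(m)}$ operations.*

## 5. THE ALGORITHM

A *state* is a triple $(X,g,b)$ in which $g\le b$, the vector $b$ fits the timetable $X$, and $g$ has overload at most $K$ in $X$. Its *potential* is

$$\Phi=\sum_j g_j+\sum_j b_j.$$

The corridor subproblem improves $X$ and $b$ but cannot lower $g$. We follow it by a minimum cost flow computation that selects $g$ afresh. Figure 2 describes the algorithm.

```
algorithm convex unordered set;
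begin
  start job j at l + floor((j-1)/m)p; let X be the resulting timetable;
  let g and b both be the vector of job costs;
  while Φ > 0 do
  begin
    for each corridor whose subproblem is feasible do
    begin
      solve the corridor subproblem, obtaining X' and b';
      find an integer minimum cost flow in the overload network of X',
        where job j may use any position i, at cost
        C_j(τ_i) + max{b'_j, C_j(τ_i)};
      let g'_j be the value of C_j at the position used by job j;
      record the state (X', g', max{b', g'});
    end;
    if some recorded state has potential at most (1 - 1/(160n))Φ
      then move to that state else leave the loop;
  end;
  assign the jobs to slots of X within the windows of b;
end;
```

**Figure 2. The convex unordered set algorithm.**

By Lemma 2, each recorded triple is a state. The potential is an integer and initially is at most $2nM$, so there are $O(n\log(nM+2))$ iterations. The final schedule costs at most $\sum_j b_j$.

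To show that an improving state exists, we use the following device. A *plan* consists of a corridor $(\lambda,\mu)$, a timetable $\hat X$ in it, and budget vectors $\hat g$ and $\hat b$ with $\hat b\ge g$. For every $J=(s,t]$ we require

$$D_{\hat b}(J)\le \hat X(J), \tag{4a}$$

$$D_{\hat g}(J)\le X(J)+\lambda(t)-\mu(s)+K. \tag{4b}$$

Condition (4b) makes $\hat g$ usable with every timetable in the corridor. We need this because the dynamic program may return a timetable other than $\hat X$.

**Lemma 5.** *For any plan, the algorithm records a state of potential at most*

$$\sum_j\bigl(\hat g_j+\hat b_j+\max\{0,\hat g_j-g_j\}\bigr).$$

**Proof.** For this corridor, (4a) gives $\sum b'_j\le\sum\hat b_j$. By (4b), $\hat g$ has overload at most $K$ in $X'$. The minimum cost flow therefore costs at most $\sum_j(\hat g_j+\max\{b'_j,\hat g_j\})$. Now use $b'\ge g$. ■

## 6. THE APPROXIMATION GUARANTEE

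Fix a state $(X,g,b)$ and an optimal schedule on $T$. Let $Y$ be the timetable of that schedule and $o$ its vector of job costs. Thus $o$ fits $Y$ and $\sum o_j=z_T$. We may assume $X(0)=Y(0)=0$.

We will construct at most $2n$ plans. Together they save the entire budget $b$, while paying each $o_j$ only a constant number of times in expectation.

### Combining Timetables

Call a timetable $F$ *admissible* if $F(J)\ge\min\{X(J),Y(J)\}$ for all $J$. A *ramp* is a function $\varphi:\mathbb Z\to\mathbb Z$ whose successive differences are 0 or 1. For a ramp, $\varphi(x)-\varphi(x')$ lies between $0$ and $x-x'$. This gives the following property.

**Property 1.** *If $F,G$ are timetables and $H=F+\varphi(G-F)$ for a ramp $\varphi$, then $H(J)$ lies between $F(J)$ and $G(J)$. Hence $H$ is a timetable, and it is admissible if $F$ and $G$ are.*

In particular, the pointwise maximum of two admissible timetables is admissible. Let $Z$ be the greatest admissible timetable with $Z(0)=0$.

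**Lemma 6.** *$Z(J)\ge\max\{X(J),Y(J)\}-m$ for every stretch $J$.*

**Proof.** Fix $s$. Add a constant to $X$ or to $Y$ to obtain $F$ with $F(s)=Z(s)-m$. Let $Z'$ equal $Z$ up to $s$, and equal $\max\{Z,F\}$ from $s$ onward.

If $s'<s<t'$, then $Z'$ has at least as many slots as $Z$ in $(s',t']$. If this stretch is short, it has exactly as many, because $F(t')\le F(s)+m\le Z(t')$. Property 1 handles all other stretches. Thus $Z'$ is an admissible timetable, and so $Z'=Z$. We conclude that $F(t)\le Z(t)$ for all $t\ge s$, as required. ■

### Rises and Falls

Put $A=Z-X$ and $B=Z-Y$. Define the nondecreasing functions

$$P(i)=\Bigl\lfloor\max_{s\le i}A(s)/m\Bigr\rfloor,\qquad Q(i)=\Bigl\lfloor\max_{s\le i}B(s)/m\Bigr\rfloor.$$

By Lemma 6, neither $A$ nor $B$ drops more than $m$ below an earlier value. Therefore

$$|A-mP|\le m,\qquad |B-mQ|\le m. \tag{5}$$

Within a short stretch, $A$ and $B$ increase by at most $m$, so $P$ and $Q$ increase by at most 1. A position where $P$ increases to $\pi$ is the *rise of level $\pi$*. A position where $Q$ increases to $q$ is the *fall of level $q$*. Thus $J$ contains $P(J)$ rises and $Q(J)$ falls. Roughly, $Y$ gains $m$ slots on $X$ at a rise and loses $m$ at a fall. Since $Y-X=A-B$, (5) gives

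$$Y(J)+mQ(J)\le X(J)+mP(J)+4m. \tag{6}$$

### Routes

Let $f_0$ be an integer flow in the overload network of $X$ that uses the windows of $g$. Enlarge the network by giving each fall a supply of $m$, and each rise an *extra arc* of capacity $m$ to the sink. By (6) and Lemma 2, the enlarged network has an integer flow $f_1$ that uses the windows of $o$.

Decompose $f_1-f_0$ into unit flows on simple cycles and simple paths, each agreeing in sign with $f_1-f_0$ on every arc (see Ahuja, Magnanti and Orlin [1993]). We call these *routes*. Exactly $m$ paths lead from each fall to the sink. Each job lies on at most one route, and a job on no route uses the same position in both flows. A route uses at most one extra arc. If it uses one, we say that it *exits* at that rise. At most $m$ routes exit at any rise.

**Lemma 7.** *Select any set of routes. Suppose that $\hat g_j\ge o_j$ for jobs on selected routes, $\hat g_j\ge g_j$ for jobs on other routes, and $\hat g_j\ge\min\{g_j,o_j\}$ for the remaining jobs. Then*

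$$D_{\hat g}(J)+\#\{\text{selected paths starting in }J\}\le X(J)+K+\#\{\text{selected routes exiting in }J\}.$$

**Proof.** Add the selected routes to $f_0$. The resulting flow respects all capacities and uses the windows of $\hat g$. Compare the flow entering $J$ with the flow that can leave it. ■

### Adding Slots Near a Rise

Let $R=21$, and let $\Pi$ be a set of at most two integers. Let $\varphi$ be the ramp with $\varphi(0)=0$ that has slope 1 on the intervals $[(\pi-R)m,(\pi+R)m]$, $\pi\in\Pi$, and slope 0 elsewhere. Put

$$\lambda_\Pi=\varphi(mP-2m),\qquad \mu_\Pi=\varphi(mP+2m),\qquad \Gamma(J)=\lambda_\Pi(t)-\mu_\Pi(s).$$

The first two functions are monotone. Their values are multiples of $m$, and their absolute values and total increases are at most $84m$. Hence they form a corridor.

A job is *covered* if $|P(a_j)-\pi|\le R+2$ for some $\pi\in\Pi$. A stretch $(s,t]$ is *covered* if, for some $\pi\in\Pi$,

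$$\pi-R-2\le P(s)\le P(t)\le\pi+R+2.$$

Every job centered in a covered stretch is covered.

**Lemma 8.** *(a) If $J$ is covered or $P(J)=0$, then $X(J)+\Gamma(J)\ge Y(J)+mQ(J)-8m$.*

*(b) If $J$ is not covered, then $\Gamma(J)\ge0$. If it also contains a rise whose level is in $\Pi$, then $\Gamma(J)\ge19m$.*

**Proof.** Write $\Gamma(J)=\varphi(m\alpha)-\varphi(m\beta)$, where $\alpha=P(t)-2$ and $\beta=P(s)+2$. If $\alpha<\beta$, then $\Gamma(J)\ge m(\alpha-\beta)$. If $\alpha\ge\beta$ and $J$ is covered, the same bound holds with equality. So in part (a) we have $\Gamma(J)\ge mP(J)-4m$, and (6) gives the result.

If $\Gamma(J)<0$, then $\alpha<\pi+R$ and $\beta>\pi-R$ for some $\pi\in\Pi$. This implies that $J$ is covered. Finally, suppose that $P(s)\le\pi\le P(t)$ and $J$ is not covered. Then $[\beta,\alpha]$ contains either $[\pi+2,\pi+R]$ or $[\pi-R,\pi-2]$, so $\Gamma(J)\ge(R-2)m$. ■

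### Budgets in a Plan

Each of our plans *pays for* a set of jobs. An unpaid job keeps both budgets. A paid job receives $\hat g_j=\max\{g_j,o_j\}$ and $\hat b_j=\max\{b_j,o_j\}$, with at most one of two exceptions. If the plan *resets* it, then $\hat g_j=o_j$. If the plan *releases* it, then $\hat b_j=\max\{g_j,o_j\}$.

In every case $\hat b\ge g$. By Lemma 5, the algorithm records a state whose potential is at most $\Phi$ plus

$$3\sum_{j\text{ paid}}o_j-\sum_{j\text{ reset}}g_j-\sum_{j\text{ released}}(b_j-g_j). \tag{7}$$

A job whose window lies in $J$ is centered in $J$. We therefore have the following property.

**Property 2.** *If all jobs centered in $J$ are paid, then $D_{\hat g}(J)\le Y(J)$ and $D_{\hat b}(J)\le Y(J)$. If no job centered in $J$ is released, then $D_{\hat b}(J)\le X(J)$.*

**Lemma 9.** *Suppose that all covered jobs are paid. Let $X_1$ be an admissible timetable in the corridor $(\lambda_\Pi,\mu_\Pi)$.*

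*(a) If no released job is centered in $J$, then $D_{\hat b}(J)\le X_1(J)$.*

*(b) If $J$ is covered or no job is reset, then $D_{\hat g}(J)\le X(J)+\Gamma(J)+K$.*

**Proof.** Suppose that $J$ is covered. Then (a) follows from Property 2 and admissibility, and (b) follows from Property 2 and Lemma 8(a). Otherwise $X_1(J)-X(J)\ge\Gamma(J)\ge0$. Now (a) follows from Property 2, and (b) follows from $\hat g\ge g$. ■

### Plans of the First Kind

For each rise, form the group of jobs on routes that exit there. Put all remaining jobs in one further group.

**Lemma 10.** *For each group, there is a plan that resets its jobs and otherwise pays only for covered jobs. Here $\Pi$ consists of the level of the group's rise, and is empty for the further group.*

**Proof.** Use the corridor $(\lambda_\Pi,\mu_\Pi)$ and the timetable $\hat X=X+\varphi(A)$. It is admissible by Property 1 and lies in the corridor by (5). Lemma 9 gives (4a), and gives (4b) for covered stretches.

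For an uncovered stretch, apply Lemma 7 to the routes through the group's jobs. They contribute at most $m$ exits, and contribute none unless $J$ contains the group's rise. Lemma 8(b) then gives (4b). ■

### Plans of the Second Kind

The *cell* $(k,q)$ consists of the jobs with $P(a_j)=k$ and $Q(a_j)=q$. We consider only nonempty cells. The *neighborhood* of the cell is

$$\Omega=\{i\in\{0,\dots,r\}:|Q(i)-q|\le R\}.$$

The cell is *flat* if $P=k$ throughout $\Omega$. If $(s,t]$ contains the center of a job in the cell, then

$$P(s)\le k\le P(t),\qquad Q(s)\le q\le Q(t). \tag{8}$$

**Lemma 11.** *For a cell that is not flat, there is a plan with $\Pi=\{k\}$ that releases its jobs and pays only for covered jobs.*

**Proof.** Let $\psi$ be $B-mq$, truncated to the range $[-m,m]$. Put

$$Z_1=Z-\psi,\qquad w=Z_1-X,\qquad \hat X=X+\varphi(w).$$

Since $-\psi$ is a ramp applied to $Y-Z$, Property 1 shows that $Z_1$ and $\hat X$ are admissible. By (5), $|w-mP|\le2m$, so $\hat X$ lies in the corridor $(\lambda_\Pi,\mu_\Pi)$. By Lemma 9, it remains to check (4a) when $J$ satisfies (8).

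For such a stretch, (5) gives $\psi(s)\ge B(s)-mq$ and $\psi(t)\le B(t)-mq$. Hence $Z_1(J)\ge Z(J)-B(J)=Y(J)$.

If $w(s)$ and $w(t)$ both lie in $[(k-R)m,(k+R)m]$, then $J$ is covered. In this case $\hat X(J)=Z_1(J)\ge Y(J)\ge D_{\hat b}(J)$. Otherwise, use $w(s)\le(k+2)m$ and $w(t)\ge(k-2)m$ to obtain

$$\hat X(J)\ge X(J)+(R-2)m\ge X(J)+K\ge D_g(J)\ge D_{\hat b}(J).\qquad ■$$

### Plans of the Third Kind

A flat cell has no nearby rise from which to obtain slots. We use routes instead.

Select all paths that start at falls in $\Omega$. List those exiting at levels greater than $k$ in increasing order of level. List those exiting at levels at most $k$ in decreasing order of level. Choose $\kappa$ uniformly from $\{1,\dots,m\}$. Let $\Pi$ consist of the exit level of the $\kappa$-th path in each list that is long enough. This random choice is used only in the analysis.

**Lemma 12.** *For a flat cell and every $\kappa$, there is a plan that releases the jobs of the cell. It pays only for covered jobs, jobs centered in $\Omega$, and jobs on selected paths.*

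**Proof.** We pay for all these jobs and reset none, so $\hat b\ge\hat g\ge g$. Let $X_1=X+\varphi(A)$, and put

$$h=Y-X_1-\bigl(mk-\varphi(mk)\bigr)+mq.$$

We have $Y-X_1=A-\varphi(A)-B$, and $x-\varphi(x)$ is a ramp. Hence (5) implies

$$|h-m(q-Q)|\le2m\quad\text{on }\Omega. \tag{9}$$

On $\Omega$, let $\eta$ be $h$ truncated to $[-2m,2m]$. Set $\eta=2m$ to the left of $\Omega$ and $\eta=-2m$ to its right. By (9), $\eta=2m$ wherever $Q\le q-4$, and $\eta=-2m$ wherever $Q\ge q+4$.

Take $\hat X=X_1+\eta$. Where $|Q-q|\ge4$, set $\lambda=\lambda_\Pi+\eta$ and $\mu=\mu_\Pi+\eta$. Elsewhere set $\lambda=\lambda_\Pi-2m$ and $\mu=\mu_\Pi+2m$. These functions form a corridor, and $\lambda\le\hat X-X\le\mu$.

Call $J=(s,t]$ *affected* if $Q(s)\le q+3$ and $Q(t)\ge q-3$. For an affected stretch, $\lambda(t)-\mu(s)=\Gamma(J)-4m$. There are three cases.

**Case 1.** *$J$ is not affected.* Then $\hat X(J)=X_1(J)$ and $\lambda(t)-\mu(s)=\Gamma(J)$. No released job is centered in $J$. Lemma 9 gives both parts of (4).

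**Case 2.** *$J$ is affected and both its ends lie in $\Omega$.* Then $P(J)=0$, and all jobs centered in $J$ are paid. Since $K=12m$, Lemma 8(a) and Property 2 give (4b).

On $\Omega$, $\eta$ is a ramp applied to $Y-X_1$. Thus $\hat X(J)$ lies between $X_1(J)$ and $Y(J)$, and so is at least $\min\{X(J),Y(J)\}$. This proves (4a) unless a released job is centered in $J$. In that event, (8) and (9) give $\eta(s)\le h(s)$ and $\eta(t)\ge h(t)$. Therefore $\hat X(J)\ge X_1(J)+h(J)=Y(J)$, which again proves (4a).

**Case 3.** *$J$ is affected and has an end outside $\Omega$.* Then $J$ contains at least $R-3=18$ falls of $\Omega$. We prove

$$D_{\hat g}(J)\le X(J)+\Gamma(J)-4m, \tag{10}$$

which implies both parts of (4).

If $J$ is covered, Lemma 8(a) shows that the right side of (10) is at least $Y(J)$, and Property 2 applies. If $J$ is uncovered and contains a rise whose level is in $\Pi$, the right side is at least $X(J)+15m\ge D_g(J)$.

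It remains to consider an uncovered stretch containing no such rise. Since $J$ is affected and the cell is flat, $P(s)\le k\le P(t)$. The selected paths that exit in $J$ therefore form an initial segment of each list. Each segment has fewer than $\kappa$ members. On the other hand, at least $18m$ selected paths start in $J$. Lemma 7 gives

$$D_{\hat g}(J)\le X(J)+12m+2m-18m=X(J)-4m.$$

Since $\Gamma(J)\ge0$, this proves (10).

Finally, a short stretch contains at most one fall, so it belongs to Case 1 or Case 2. In both cases $0\le\hat X(J)\le m$. Hence $\hat X$ is a timetable. ■

### Summing over the Plans

Take one plan for each nonempty group and one for each cell. There are at most $2n$ plans. Every job is reset once and released once. We first count how often a given integer $\pi$ belongs to $\Pi$.

- It does so in at most one plan of the first kind.
- It does so in at most $2(R+1)=44$ plans of the second kind. Indeed, if the cell $(\pi,q)$ is not flat, then $q$ is within $R$ of the least or the greatest value of $Q$ on $\{i:P(i)=\pi\}$.
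- In expectation, it does so in at most $2R+1=43$ plans of the third kind. There is at most one flat cell for each $q$, so each path is selected at most 43 times. Each time, it is the $\kappa$-th in its list with probability at most $1/m$. At most $m$ paths exit at level $\pi$.

A job is covered by any of $2R+5=47$ integers. In addition, it belongs to one group, is centered in the neighborhoods of at most 43 flat cells, and lies on a selected path in at most 43 plans of the third kind. The expected number of plans paying for it is thus at most

$$47(1+44+43)+1+43+43=4223.$$

For some choice of the numbers $\kappa$, the quantities (7) consequently sum to at most $12669\,z_T-\sum_j b_j$.

Suppose that $\sum_j b_j>13000\,z_T$. Then this sum is at most $-\frac1{40}\sum_j b_j\le-\Phi/80$. Some plan therefore yields a decrease of at least $\Phi/(160n)$, and the algorithm does not stop. Combining this with Lemma 1 and Theorem 1, we obtain our main result.

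**Theorem 2.** *Under Assumptions 1 and 2, the algorithm in Figure 2 finds a solution of (1) with cost at most $26000\,z^*$. It uses $(n\log(M+2))^{O(m)}$ arithmetic operations, cost evaluations and sublevel set computations. In particular, for each fixed $m$ it is a polynomial-time constant-factor approximation algorithm for arbitrary nonnegative, integer-valued convex costs.*

## 7. AN UNRESTRICTED NUMBER OF MACHINES

In the *label cut problem*, we are given a graph with labeled edges, a source and a sink. We must delete the edges of as few labels as possible so as to separate the source from the sink. Zhang et al. [2011] prove a bound which implies that, for every fixed $\varepsilon>0$, it is NP-hard to approximate this problem within $2^{\log^{1-\varepsilon}N}$, where $N$ is the input length.

Replace each edge by two opposite arcs with its label. Let there be $L$ labels, and let the optimum be $\ell^*$. We construct an instance of (1) with

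$$p\ell^*\le z^*\le2p\ell^*. \tag{11}$$

### The Construction

Let $m$ be twice the total number of vertices and arcs, and let $p=2m$. Give each vertex or arc $a$ two *wires*, numbered $\mathrm{in}(a)$ and $\mathrm{out}(a)=m-1-\mathrm{in}(a)$, so that each of $0,\dots,m-1$ is used once. There are *rounds* $0,\dots,H$. Wire $k$ in round $i$ has slot number $\nu=im+k$. The *own interval* of slot $\nu$ is $[2\nu,2\nu+1]$. We take $l=0$ and $u=2m(H+1)-1$.

Each job pays a weight times the distance of its start time from a desired interval. The weight is $2pL$ for a *hard* job and 1 for a *soft* job.

Each slot of rounds $0$ and $H$ has a hard job whose desired interval is the slot's own interval. There are two exceptions. The job on wire out(source) in round 0 desires only $2\nu+1$, and the job on wire out(sink) in round $H$ desires only $2\nu$. There will be $(H-1)m$ further jobs, all with desired intervals inside $I_0=[2m,2Hm-1]$.

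For slot numbers $\alpha<\beta$, a *link from $\beta$ to $\alpha$* is the time interval $[2\alpha+1,2\beta]$. Rounds $2,\dots,H-2$ consist of the following blocks, in this order.

1. For each arc $a=(v,w)$, there are two rounds, with a link from $\mathrm{out}(v)$ in the second to $\mathrm{in}(a)$ in the first.
2. For each label, there are five rounds $i,\dots,i+4$. Each arc $a$ with that label has a link from $\mathrm{in}(a)$ in round $i+3$ to $\mathrm{out}(a)$ in round $i$. One soft job desires the own interval of slot $(i+2)m$.
3. For each arc $a=(v,w)$, there are two rounds, with a link from $\mathrm{out}(a)$ in the second to $\mathrm{in}(w)$ in the first.

For each vertex $v$, we also create a link from $\mathrm{in}(v)$ in round $H-1$ to $\mathrm{out}(v)$ in round 1.

Any two links are nested or disjoint, and their end slots are distinct. Working from smaller links to larger ones, add hard jobs whose desired interval is the link, until it contains exactly $\beta-\alpha$ desired intervals. This is possible because the smaller intervals account for at most $\beta-\alpha-1$ jobs. Finally, add hard jobs with desired interval $I_0$ until $I_0$ contains $(H-1)m$ desired intervals.

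### Proof of (11)

If a hard job misses its desired interval, the schedule costs at least $2pL$. Suppose that none does. The jobs of rounds 0 and $H$, together with (1b), confine all other jobs to $I_0$. They also force the sorted start times to be $2\nu+\xi_\nu$, where $\xi_\nu\in\{0,1\}$ and $\xi_{\nu+m}\ge\xi_\nu$. Call slot $\nu$ *delayed* if $\xi_\nu=1$. A delay persists along its wire.

A link from $\beta$ to $\alpha$ contains $\beta-\alpha+\xi_\alpha-\xi_\beta$ slots. It therefore passes a delay from $\beta$ to $\alpha$, unless a soft job leaves it. For a link in a label's block, this costs that label's soft job at least $p$.

We must also consider a soft job leaving a vertex link. To exclude this, insert $L$ rounds with no links of their own after round 1, and another $L$ before round $H-1$. We regard these rounds as part of the construction, inserted before the hard jobs are counted. Leaving a vertex link then costs at least $pL\ge p\ell^*$, so we may suppose that it does not occur.

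Now delete every label whose soft job costs at least $p$. If a source-sink path remained, the links would carry the delay of out(source) along that path to out(sink). This is impossible in round $H$. Hence $z^*\ge p\ell^*$.

Conversely, delete an optimal set of labels. In all rounds, delay both wires of every vertex still reachable from the source. Also delay $\mathrm{in}(a)$ if the tail of $a$ is reachable, and delay $\mathrm{out}(a)$ if, in addition, the label of $a$ is not deleted. Delay no other wire.

For each deleted label, replace the desired interval of its soft job by the own interval of slot $(i+4)m$ in its block. The intervals remain nested or disjoint, and each contains at least as many slots as job intervals. By Hall's theorem, all jobs can be placed within their intervals. Each moved soft job costs at most $2p$, and all other jobs cost zero. This proves (11).

No job is early in the last schedule, so (11) also holds if the left ends of the desired intervals are release dates. The instance and all its numbers have polynomial size. Absorbing the factor 2 and the polynomial growth into $\varepsilon$ gives the following theorem.

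**Theorem 3.** *If $m$ is part of the input, then for every fixed $\varepsilon>0$ it is NP-hard to approximate (1) within $2^{\log^{1-\varepsilon}n}$. The same holds for total weighted tardiness with release dates and equal job lengths. Both statements hold with polynomially bounded data.*

## REFERENCES

Ahuja, R. K., Ö. Ergun, J. B. Orlin, and A. P. Punnen. 2002. A survey of very large-scale neighborhood search techniques. *Discrete Applied Mathematics* **123**, 75-102.

Ahuja, R. K., T. L. Magnanti, and J. B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Ahuja, R. K., and J. B. Orlin. 1998. Solving the convex ordered set problem with applications to isotone regression. Working Paper 3988, Sloan School of Management, MIT.

Bansal, N., and K. Pruhs. 2014. The geometry of scheduling. *SIAM Journal on Computing* **43**, 1684-1698.

Baptiste, P. 1999. Polynomial time algorithms for minimizing the weighted number of late jobs on a single machine with equal processing times. *Journal of Scheduling* **2**, 245-252.

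Baptiste, P. 2000. Scheduling equal-length jobs on identical parallel machines. *Discrete Applied Mathematics* **103**, 21-32.

Brucker, P., and S. A. Kravchenko. 2008. Scheduling jobs with equal processing times and time windows on identical parallel machines. *Journal of Scheduling* **11**, 229-237.

Dürr, C., and M. Hurand. 2011. Finding total unimodularity in optimization problems solved by linear programs. *Algorithmica* **59**, 256-268.

Garey, M. R., and D. S. Johnson. 1979. *Computers and Intractability*. Freeman.

Heeger, K., and H. Molter. 2025. Minimizing the number of tardy jobs with uniform processing times on parallel machines. *Proceedings of STACS 2025*.

Honorato-Droguett, N., K. Kurita, T. Hanaka, H. Ono, and A. Wolff. 2025. On the complexity of minimising the moving distance for dispersing objects. arXiv:2502.12903.

Khanna, S., R. Motwani, M. Sudan, and U. Vazirani. 1998. On syntactic versus computational views of approximability. *SIAM Journal on Computing* **28**, 164-191.

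Simons, B. 1983. Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines. *SIAM Journal on Computing* **12**, 294-299.

Verma, S., and M. Dessouky. 1998. Single-machine scheduling of unit-time jobs with earliness and tardiness penalties. *Mathematics of Operations Research* **23**, 930-943.

Zhang, P., J.-Y. Cai, L.-Q. Tang, and W.-B. Zhao. 2011. Approximation and hardness results for label cut and related problems. *Journal of Combinatorial Optimization* **21**, 192-208.

## APPENDIX

For completeness, we show that exact optimization is hard with one machine.

**Theorem 4.** *Problem (1) is strongly NP-hard for $m=1$ and $p=2$.*

**Proof.** We reduce from exact cover by 3-sets (Garey and Johnson [1979]). Let there be $3k$ elements and $N\ge k$ triples, numbered $0,\dots,N-1$. Put $\Lambda=N+1$, $F(x)=\Lambda x^2$, and $[l,u]=[0,11N]$. We confine jobs to intervals by steep, polynomially bounded penalties.

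Fix one job at each time $11i$, for $0\le i\le N$. For triple $i$, confine a *leader* job to $\{11i+2,11i+3\}$. Add $3N$ *free* jobs, of which $3k$ represent the elements. Each free job costs $F(x)$. An element job pays a further $\Lambda$ unless $x\in\{11i+5,11i+7,11i+9\}$ for some triple $i$ containing that element. These costs are convex because the second difference of $F$ is $2\Lambda$.

Each gap between fixed jobs must contain its leader followed by three free jobs. Their start times are $11i+2$, $11i+4$, $11i+6$ and $11i+8$, with some final segment of them delayed by one unit. Let $\delta_i$ be the increase in $F$ from delaying all three free jobs. Give the leader cost $\delta_i-1$ when it is not delayed, and cost 0 when it is.

Let $z_0$ be the cost when nothing is delayed, excluding the element surcharges. Delaying all four jobs in a gap adds 1 to this cost. Delaying only some of them adds at least $\Lambda$. A schedule of cost at most $z_0+k$ therefore exists if and only if $k$ triples cover all the elements. ■
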